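\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\fU}{\mathfrak{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nb}{\mathrm{ne}}

\begin{document}
\title{{\sc A sparsity dichotomy for decomposable graph laws, and the extent of control over cliques and their intersections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which exchangeable clique--separator factorisation laws generate sparse graphs. For any fixed positive potentials, either the graph has only linearly many complete sets of each size, or the degree of a typical vertex diverges, and an explicit system of inequalities decides which. No polynomial penalty on clique size gives sparsity. For bounded cliques we find the limiting distributions of clique and separator sizes, show that stochastic ordering is the only constraint on them, and prove that they identify the potentials. Under several published priors, half of the variables fall into one clique, and this persists in a standard Gaussian posterior when the sample is small relative to the dimension.

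\medskip
\noindent {\small {\em Some key words:} chordal graph, degeneracy, graphical model, hub model, random graphs, structural Markov property}
\end{abstract}

\section{Introduction}

A prior distribution on conditional independence graphs should be able to express beliefs such as sparsity, or a preference for cliques of certain sizes overlapping by certain amounts. For decomposable graphs there is an axiomatic route to such priors. \citet{bd15} showed that a structural Markov property forces the graph law to factorise over cliques and separators, with the same potentials for both. \citet{gt18} found the weaker property that corresponds to using two unrelated sets of potentials, as had been proposed by \citet{bc11}. The attraction of this larger family is that it appears to let the modeller govern cliques and separators separately.

Whether it really does so depends on how many graphs there are of each kind, and not only on the potentials. Exponential families of graphs can behave very differently from the way their parameters suggest \citep{cd13}. Three questions therefore arise. Which potentials give sparse graphs? What sizes of cliques and separators do they then produce? Which sizes can be obtained by a suitable choice?

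For weighted random trees, questions of this kind have a general theory, surveyed by \citet{janson12}. For decomposable graphs, the limit theorems known to us concern uniform laws. \citet{brw85} proved that almost all decomposable graphs are split graphs, with about half of the vertices in one clique. When the clique size is bounded, \citet{cdnr24}, building on \citet{wormald85}, obtained the asymptotic number of graphs and a central limit theorem for the numbers of complete sets, and \citet{cs23} obtained local and scaling limits. Their generating functions mark complete sets, which corresponds to equal clique and separator potentials. \citet{hlv23} gave a polynomial-time algorithm for counting and uniform sampling. The laws with separate potentials have been explored mainly by simulation.

In this paper we address the three questions for potentials that depend only on size. Theorem~\ref{th:main} answers the first for all positive potentials, with no bound on clique size and no regularity assumption. Its criterion is unexpectedly severe: the logarithm of the clique potential must fall faster than every polynomial. Theorem~\ref{th:exact} solves the model with bounded cliques in terms of one explicit function, and Corollary~\ref{cor:unbounded} passes to unbounded cliques. Theorem~\ref{th:control} describes exactly the size distributions that can be prescribed. Theorem~\ref{th:post} shows that the failure of sparsity can carry over to the posterior, whatever the data.

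\section{Sparsity and collapse}

\subsection{Notation and terminology}

Our terminology is that of \citet{lauritzen96} and \citet{gt18}. In particular, cliques are maximal complete sets, separators may be empty and are counted with multiplicity, and $\subset$ denotes strict inclusion. Let $\fU_n$ be the set of decomposable graphs on $V=\{1,\ldots,n\}$. A graph $\cG\in\fU_n$ has cliques $\cC$ and separators $\cS$. We write $\kappa_k$, $\nu_k$ and $c_k$ for its numbers of cliques, separators and complete sets of size $k$, and $\omega$ for the size of its largest clique. The set of neighbours of $v$ is $\nb(v)$. We use three standard facts.

First, the cliques can be placed in a perfect sequence $C_1,\ldots,C_J$, starting from any one of them. Each separator $S_j=C_j\cap\bigcup_{i<j}C_i$, $j\geq2$, lies in an earlier clique, and with $S_1=\emptyset$ the non-empty residuals $C_j\setminus S_j$ partition $V$. If the vertices are listed residual by residual, the earlier neighbours of each vertex $v$ form a complete set, of size $d_v$ say. Thus
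\begin{equation}\label{eq:ct}
c_t=\sum_v\binom{d_v}{t-1}\qquad(t\geq1).
\end{equation}

Secondly, the cliques containing a given complete set form a subtree of any junction tree, so they outnumber the separators containing it by one. Thus
\begin{equation}\label{eq:euler}
c_t=\sum_{k\geq t}\binom kt(\kappa_k-\nu_k).
\end{equation}

Thirdly, gluing two decomposable graphs along a complete set $S$ gives a decomposable graph. If $S$ is a clique in neither, linking a clique containing $S$ from each side gives a junction tree. All cliques and separators are then retained, and there is one extra copy of the separator $S$.

\subsection{Definitions}

\begin{definition} (Exchangeable clique--separator factorisation laws)
Given potentials $\phi_1,\phi_2,\ldots$ and $\psi_0,\psi_1,\ldots$ in $(0,\infty)$, let
\begin{equation}\label{eq:law}
W(\cG)=\frac{\prod_{C\in\cC}\phi_{|C|}}{\prod_{S\in\cS}\psi_{|S|}},\qquad
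Z_n=\sum_{\cG\in\fU_n}W(\cG),\qquad \pi_n(\cG)=\frac{W(\cG)}{Z_n}.
\end{equation}
The \emph{truncation at $K$}, for $K\geq2$, is obtained by setting $\phi_k=0$ for $k>K$.
\end{definition}

The laws (\ref{eq:law}) are exactly the sequences of exchangeable, weakly structurally Markov laws with full support in which $\pi_n$, conditioned on vertex $n$ being isolated, gives $\pi_{n-1}$. Indeed, Theorem~1 of \citet{gt18} states that a law with full support is weakly structurally Markov if and only if it factorises over cliques and separators. The potentials constructed in its proof, once divided by the probability of the edgeless graph, are ratios of probabilities that are unchanged by relabelling and by this conditioning.

Joining a new vertex to a complete set of size $t$ multiplies $W$ by $\phi_{t+1}/\phi_t$ if that set is a clique, and by $\phi_{t+1}/\psi_t$ otherwise. For $t\geq1$, let $\mu_t$ be the smaller of these two factors.

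\begin{definition} (Stability)
For $z>0$, a non-negative sequence $g=(g_1,g_2,\ldots)$ and $s\geq1$, let
\begin{equation}\label{eq:Lambda}
\Lambda_s(z,g)=\sum_{k>s}\frac{\phi_k}{\psi_s}\,\frac{z^{k-s}}{(k-s)!}
\exp\left[\sum_{t=1}^{k-1}\left\{\binom kt-\binom st\right\}g_t\right].
\end{equation}
The potentials are \emph{stable} if there exist such $z$ and $g$ with $\Lambda_s(z,g)\leq g_s<\infty$ for all $s\geq1$.
\end{definition}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $\cG$ have the law $\pi_n$ in (\ref{eq:law}), and let $L>0$ be arbitrary.

(a) Suppose the potentials are stable. For each $t\geq1$ there is a constant $L'$ such that, for all large $n$, with probability at least $1-e^{-Ln}$ the graph has at most $L'n$ complete sets of size $t$.

(b) Suppose the potentials are not stable. For each $K\geq1$ and $\epsilon>0$, and all large $n$, with probability at least $1-e^{-Ln}$ the graph has fewer than $\epsilon n$ vertices of degree at most $K$, fewer than $\epsilon n$ cliques of size at most $K$, and fewer than $\epsilon n$ separators of size at most $K$.
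\end{theorem}

In case (a) the mean degree is bounded and $\omega=n^{o(1)}$, and we call the law \emph{sparse}. In case (b) we say that it \emph{collapses}. The two cases can usually be distinguished by the smallest penalty attached to adding a clique of size $k$ along a non-empty separator,
$$
\gamma_k=\min_{1\leq s<k}\log(\psi_s/\phi_k).
$$

\begin{corollary}\label{cor:poly}
If the law is sparse, then $\gamma_k/k^d\to\infty$ for every $d$. Conversely, the law is sparse if, for some $\epsilon>0$ and all large $k$, $\gamma_k\geq\exp\{(\log k)^{1+\epsilon}\}$.
\end{corollary}

\begin{remark}
Since $L$ is arbitrary, both conclusions of Theorem~\ref{th:main} survive multiplication of $W$ by any factor $e^{O(n)}$. They therefore apply to non-exchangeable potentials $\phi_A,\psi_A$ that lie within a constant factor of $\phi_{|A|},\psi_{|A|}$.
\end{remark}

The proof shows that both stability and sparsity are equivalent to $Z_n/n!$ growing at most exponentially. We begin by cutting a graph at a complete set, a device also used by \citet{hlv23}. The four lemmas below hold equally for truncated potentials.

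\begin{definition} (Branch)
A \emph{branch on $S$ of order $r\geq1$} is a decomposable graph $\cB$ on a disjoint union $S\cup R$, $|R|=r$, in which $S$ is complete, $R$ is connected, and every vertex of $S$ has a neighbour in $R$. Its weight is $w(\cB)=W(\cB)/\psi_{|S|}$. We put
$$
h_s(z)=\sum_{r\geq1}\frac{z^r}{r!}\sum_{\cB}w(\cB)\qquad(s\geq0),
$$
where the inner sum is over branches with fixed sets $S$ and $R$ of sizes $s$ and $r$.
\end{definition}

If $A$ is complete in $\cG$, each component of $\cG_{V\setminus A}$, together with its set of neighbours $S\subseteq A$, induces a branch on $S$. We call these the branches \emph{at} $A$, and call a branch \emph{full} if $S=A$. Conversely, any branches on subsets of $A$ that are disjoint outside $A$ can be glued to $A$, and are then the branches at $A$ of the resulting graph.

\begin{lemma}\label{lem:branch}
Let $A$ be complete in $\cG$, and suppose that $m$ of the branches at $A$ are full. If $m=0$, then $A$ is a clique and $W(\cG)=\phi_{|A|}\prod w(\cB)$, the product being over all branches at $A$. If $m\geq1$, then $A$ is not a clique, it occurs $m-1$ times as a separator, and $W(\cG)=\psi_{|A|}\prod w(\cB)$.
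\end{lemma}

\begin{proof}
The set $S$ is never a clique of a branch on $S$. If it were, the other cliques would be exactly those meeting $R$, and these form a subtree of a junction tree because $R$ is connected. Then $S$ would be a leaf, and so would contain a vertex with no neighbour in $R$.

The gluing rule therefore applies to every branch. If $m=0$, glue the branches in turn to the complete graph on $A$. If $m\geq1$, first glue the full branches to each other, creating $m-1$ copies of the separator $A$, and then add the rest. No branch has $A$ among its own separators, since it either does not contain $A$ or remains connected when $A$ is deleted.
\end{proof}

Let $Y_n$ be the sum of $W$ over the connected graphs in $\fU_n$. Let $\rho$ be the radius of convergence of $h_1$, and $\rho_K$ the corresponding radius for the truncation at $K$. The next argument is modelled on one used for planar graphs by \citet{msw05}.

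\begin{lemma}\label{lem:growth}
Both $(Y_n/n!)^{1/n}$ and $(Z_n/n!)^{1/n}$ tend to $1/\rho\in(0,\infty]$. Every $h_s$ converges for $|z|<\rho$, and $\rho_K$ decreases to $\rho$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Let $y_r$ be the coefficient of $z^r$ in $h_1$, so that $y_1=\phi_2/\psi_1>0$. For $r\geq r'$, take a branch of order $r$ on a vertex $o$, and glue a branch of order $r'$ to one of its $r$ other vertices. The result is a branch on $o$, and the weights multiply. A given branch arises at most once for each pair consisting of a vertex $v\neq o$ and a component, not containing $o$, left by deleting $v$. By Lemma~\ref{lem:branch}, there are $\nu_1\leq r+r'$ such pairs. Hence
$$
y_{r+r'}\geq \frac{r}{r+r'}\,y_ry_{r'}\geq \tfrac12y_ry_{r'}.
$$
By Fekete's lemma, $y_r^{1/r}\to1/\rho=\sup_r(y_r/2)^{1/r}$. Under truncation $y_r$ increases with $K$, and takes its untruncated value once $K>r$, so $\rho_K$ decreases to $\rho$.

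We have $Z_n\geq Y_n\geq\psi_1(n-1)!\,y_{n-1}$. The matching upper bounds follow from the identities
$$
\sum_{r\geq1}Y_{r+1}\frac{z^r}{r!}=\psi_1(e^{h_1}-1),\qquad
\sum_{n\geq1}Y_n\frac{z^n}{n!}=\psi_0h_0,\qquad
\sum_{n\geq1}Z_n\frac{z^n}{n!}=\psi_0(e^{h_0}-1),
$$
which are Lemma~\ref{lem:branch} for $|A|=1$ and $|A|=0$. Finally, the coefficient of $z^r$ in $h_s$ is at most $Z_{r+s}/(\psi_sr!)$.
\end{proof}

Junction trees are easier to count recursively than graphs, but a graph with $J$ cliques may have as many as $J^{J-2}$ of them \citep{tg09}. This is too many for our purpose, so we restrict the inclusions between separators.

\begin{definition} (Tight junction tree)
In a rooted junction tree, let $S_C$ be the intersection of a non-root clique $C$ with its parent. The tree is \emph{tight} if $S_C\not\subseteq S_{C'}$ whenever the parent $C'$ of $C$ is not the root.
\end{definition}

\begin{lemma}\label{lem:tight}
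A decomposable graph with $J$ cliques has at most $2^{J-1}$ tight rooted junction trees.
\end{lemma}

\begin{proof}
We use induction on $J$, the case $J=1$ being trivial. Let $S$ be a separator that is minimal under inclusion. All branches at $S$ are full. For if one were a branch on $T\subset S$, then it and the branch containing $S\setminus T$ would be two full branches at $T$, making $T$ a separator. Let the branches at $S$ be $\cB_1,\ldots,\cB_m$, where $m\geq2$. They partition the cliques, and $S$ has multiplicity $m-1$.

In a tight tree, any link between cliques of different $\cB_i$ has a separator contained in $S$, and so equal to $S$. There are therefore exactly $m-1$ such links. Deleting them leaves a junction tree of each $\cB_i$, which is tight when rooted at its clique nearest the original root.

The cliques containing $S$ form a subtree; let $C^\star$ be its member nearest the root. Every other member $C'$ has $S\subseteq S_{C'}$, so by tightness $C^\star$ is the parent in all $m-1$ deleted links. In particular, $C^\star$ lies in the same $\cB_i$ as the root, and can be identified from the rooted tree of that branch. The original tree is thus determined by $i$ and the $m$ smaller rooted trees. The number of possibilities is at most $m2^{J-m}\leq2^{J-1}$.
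\end{proof}

\begin{lemma}\label{lem:stable}
The potentials are stable if and only if $\rho>0$.
\end{lemma}

\begin{proof}
Define a \emph{scheme} for a branch $\cB$ on $S$ recursively, as a clique $C\supset S$ of $\cB$ together with a scheme for each branch of $\cB$ at $C$. Those branches lie on sets $T\subset C$, and $T\not\subseteq S$ because $R$ is connected. Conversely, gluing branches on such sets $T$ to a complete set $C\supset S$ always gives a branch on $S$ with $C$ as a clique. Its weight is $\phi_{|C|}/\psi_{|S|}$ times the product of their weights. If $|C|=k$ and $|S|=s$, there are $\binom kt-\binom st$ permitted sets $T$ of size $t$.

Let $g^{(0)}=0$ and $g^{(i+1)}=\Lambda(z,g^{(i)})$. By the exponential formula for labelled structures, $g_s^{(i)}$ is the series defining $h_s(z)$, with each branch counted once for each of its schemes having at most $i$ levels.

Every branch has a scheme. A scheme gives a tight junction tree, from which it can be recovered, by taking $C$ as root and linking it to the roots of the schemes below it. A branch of order $r$ has at most $r$ cliques, and hence at most $2^r$ schemes by Lemma~\ref{lem:tight}. The increasing limit $g^\star$ of $g^{(i)}$ therefore satisfies
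$$
h_s(z)\leq g_s^\star\leq h_s(2z)\qquad(s\geq1).
$$
If $\Lambda(z,g)\leq g$, then $g^\star\leq g$ by monotonicity of $\Lambda$, so $h_1(z)<\infty$ and $\rho>0$. Conversely, if $0<2z<\rho$, then $g^\star$ is finite by Lemma~\ref{lem:growth}, and $\Lambda(z,g^\star)=g^\star$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Join each of $m$ new vertices to a complete $t$-set of a graph in $\fU_n$. All the resulting graphs are distinct, so
\begin{equation}\label{eq:pendant}
Z_{n+m}\geq\sum_{\cG\in\fU_n}W(\cG)\{\mu_tc_t(\cG)\}^m.
\end{equation}

(a) Here $\rho>0$, so Lemma~\ref{lem:growth} gives $Z_{2n}/Z_n\leq(L_0n)^n$ for some $L_0$. By (\ref{eq:pendant}) with $m=n$, we have $\pi_n(c_t>L'n)\leq\{L_0/(\mu_tL')\}^n$, and it remains to take $L'$ large.

(b) Here $\rho=0$. We show that vertices of low degree can be removed at bounded cost and then put back with much greater total weight. We may assume $\epsilon<1$.

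To \emph{eliminate} a vertex $v$ of degree at most $K$, make $\nb(v)$ complete and then delete $v$. In a junction tree, the first step contracts the subtree of cliques containing $v$ to the single clique $\{v\}\cup\nb(v)$. It leaves the other cliques, and the separators on all other links, unchanged. The subtree has at most $2^K$ cliques, each of size at most $K+1$. The second step reverses the joining of a vertex to a complete set. So the graph remains decomposable, and $W$ changes by a factor bounded away from $0$ and $\infty$ in terms of $K$ and the potentials.

Let $\mathcal{E}$ be the event that at least $\epsilon n$ vertices have degree at most $K$. On $\mathcal{E}$ we can choose $m=\lceil\epsilon n/(K+1)\rceil$ such vertices, no two adjacent. Eliminating one does not alter the neighbour sets of the others, so we may eliminate them all to obtain a graph $\cG'$. To recover $\cG$ it suffices to know, for each eliminated $v$, the set $\nb(v)$, which is complete in $\cG'$, and the graph that $\cG$ induces on it. Writing $c_{\leq K}=c_0+\cdots+c_K$, we obtain, for a constant $L_1$,
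$$
Z_n\pi_n(\mathcal{E})\leq\binom nm\sum_{\cG'\in\fU_{n-m}}W(\cG')\{L_1c_{\leq K}(\cG')\}^m.
$$
Now $\sum_{i<K}\binom di=o\{\binom dK\}$ as $d\to\infty$. So, by (\ref{eq:ct}), for each $\eta>0$ there is $L_2$ such that $c_{\leq K}\leq L_2n+\eta c_{K+1}$ for every $\cG'$. Therefore
$$
Z_n\pi_n(\mathcal{E})\leq(2L_1L_2n)^m\binom nmZ_{n-m}
+2^n(2L_1\eta)^m\sum_{\cG'\in\fU_{n-m}}W(\cG')c_{K+1}(\cG')^m.
$$
Counting graphs with a marked component of size $m$ gives $\binom nmZ_{n-m}Y_m/\psi_0\leq nZ_n$. Applying this to the first term, and (\ref{eq:pendant}) to the second,
\begin{equation}\label{eq:two}
\pi_n(\mathcal{E})\leq\frac{n\psi_0(2L_1L_2n)^m}{Y_m}+2^n\left(\frac{2L_1\eta}{\mu_{K+1}}\right)^m.
\end{equation}
Choose $\eta$ so that the second term is at most $e^{-Ln}/2$. The first is then also at most $e^{-Ln}/2$ for large $n$, since $Y_m^{1/m}/n\to\infty$ by Lemma~\ref{lem:growth}. This proves the assertion about degrees.

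For cliques and separators, call $v$ \emph{low} if $d_v\leq K$. If $C_j$ or $S_j$ has size at most $K$, the first vertex of $C_j\setminus S_j$ is low. No vertex has more than $K+1$ low earlier neighbours, because these are mutually adjacent. The degrees of the low vertices therefore sum to at most $(2K+1)n$. If there are at least $\epsilon n$ low vertices, at least $\epsilon n/2$ of them have degree at most $(4K+2)/\epsilon$, and the assertion about degrees applies. As $L$ is arbitrary, the exceptional events can be combined.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Suppose $\Lambda(z,g)\leq g$, which forces every $g_t>0$. Fix an integer $d\geq1$. For $k>d+3$ and $1\leq s<k$, choose $t\in\{d+2,d+3\}$ with $t\neq s$. In the $k$th term of (\ref{eq:Lambda}), the coefficient of $g_s$ is at least $1$ and that of $g_t$ is at least $\binom{k-1}{t-1}$. Since $g_se^{-g_s}\leq1$,
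$$
\log(\psi_s/\phi_k)\geq\binom{k-1}{t-1}g_t-\log k!-k|\log z|.
$$
For large $k$ the right side exceeds a positive multiple of $k^{d+1}$, uniformly in $s$.

For the converse, take $a>1+1/\epsilon$ and $g_t=\exp(-t^a)$. Then
$$
\sum_{t\geq1}\binom ktg_t\leq e\max_{t\geq1}\exp(t\log k-t^a)\leq e\exp\{(\log k)^{a/(a-1)}\}=o(\gamma_k).
$$
Also $\gamma_k\geq2(k^a+k)$ for large $k$. So there is a constant $L_3\geq1$ such that, for $z\leq1$ and all $s<k$, the $k$th term of (\ref{eq:Lambda}) is at most $L_3z\exp(-k^a-k)$. Summing gives $\Lambda_s(z,g)\leq L_3zg_s$, and we take $z=1/L_3$.
\end{proof}

The last argument applies to any truncation, so $\rho_K>0$ for all $K$.

\section{The limiting sizes of cliques and separators}

\subsection{An exact solution}

Fix $K\geq2$ and consider the truncation at $K$, for which $h_s=0$ when $s\geq K$. For $z>0$ and $x=(x_1,\ldots,x_{K-1})$, put $x_K=0$ and define, for $1\leq k\leq K$,
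\begin{gather*}
E_k=\frac{z^k}{k!}\exp\left\{\sum_{t=1}^{k-1}\binom ktx_t\right\},\qquad
a_k=\phi_kE_k,\qquad b_k=\psi_kE_k\{1+(x_k-1)e^{x_k}\},\\
u_k=E_k\{\phi_k+\psi_k(e^{x_k}-1)\},\qquad D_k=\psi_kE_ke^{x_k}.
\end{gather*}
The model is governed by the stationary points, in $x$, of
$$
\Phi(z,x)=\sum_{k=1}^K(a_k-b_k).
$$

To describe its Hessian, let $m_{st}(j)$ be the number of ordered pairs of sets of sizes $s$ and $t$, neither containing the other, whose union is a given $j$-set. This is $j!/\{(j-s)!\,(j-t)!\,(s+t-j)!\}$ if $\max(s,t)<j\leq s+t$, and zero otherwise. Define square matrices of order $K-1$ by
$$
M_{st}=\sum_{j\leq K}m_{st}(j)u_j,\qquad D=\mathrm{diag}(D_1,\ldots,D_{K-1}),\qquad Q=D^{-1}M.
$$
For $x\geq0$, $M$ is symmetric and all its entries are positive. Let $\chi(z,x)$ be the Perron eigenvalue of $Q$. Finally, write
$$
\theta=(\log\phi_2,\ldots,\log\phi_K,-\log\psi_1,\ldots,-\log\psi_{K-1}),\qquad
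T=(\kappa_2,\ldots,\kappa_K,\nu_1,\ldots,\nu_{K-1}),
$$
so that $W=\exp(\theta\cdot T)$ for connected graphs with $2\leq\omega\leq K$.

\begin{theorem}\label{th:exact}
For the truncation at $K$, the following hold.

(a) The vector $h=(h_1,\ldots,h_{K-1})$ is the unique power series solution of $\nabla_x\Phi\{z,h(z)\}=0$ with $h(0)=0$. We have $\chi\{z,h(z)\}<1$ for $0<z<\rho_K$, while $x=h(\rho_K)$ is finite and $\chi(\rho_K,x)=1$.

(b) Evaluate all quantities at $(\rho_K,x)$, and let $\delta$ be the positive vector with $M\delta=D\delta$ and $D_1\delta_1=1$. Then $F(\theta)=-\log\rho_K$ is convex and real analytic, with gradient $(\alpha,\beta)$ given by
\begin{equation}\label{eq:limits}
\alpha_k=a_k\sum_{t=1}^{k-1}\binom kt\delta_t,\qquad
\beta_s=b_s\sum_{t=1}^{s-1}\binom st\delta_t+D_sx_s\delta_s.
\end{equation}

(c) In probability, $\kappa_k/n\to\alpha_k$ for $2\leq k\leq K$ and $\nu_s/n\to\beta_s$ for $1\leq s<K$, while $\kappa_1/n$ and $\nu_0/n$ tend to zero. Deviations of any fixed size have exponentially small probability.
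\end{theorem}

The proof uses the familiar combination of the Perron--Frobenius and implicit function theorems \citep[Chapter VII]{fs09}. Our equations contain terms of both signs, and the next lemma supplies the positivity that this method needs.

\begin{lemma}\label{lem:hess}
For $0<z<\rho_K$, the point $x=h(z)$ is stationary for $\Phi$. At any stationary point, $\nabla_x^2\Phi=M-D$, and $z\,\partial_z\nabla_x\Phi$ is the first column $M_{\cdot1}$ of $M$.
\end{lemma}

\begin{proof}
Put $\tau_k=a_k-b_k$. Since $u_t-\tau_t=D_tx_t$, differentiation gives
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial x_t}=\sum_{k>t}\binom kt\tau_k-D_tx_t=\sum_{k\geq t}\binom kt\tau_k-u_t.
\end{equation}
Consider a connected graph with a marked complete $k$-set, so that no branch at this set lies on $\emptyset$. At $x=h(z)$, the marked set and the branches that are not full contribute $E_k$ to the exponential generating function, and $m$ full branches contribute $x_k^m/m!$. Also $\sum_{m\geq1}(m-1)x_k^m/m!=1+(x_k-1)e^{x_k}$. By Lemma~\ref{lem:branch}, therefore, $a_k$, $b_k$ and $u_k$ are the exponential generating functions of connected graphs weighted by $W\kappa_k$, $W\nu_k$ and $Wc_k$. So (\ref{eq:grad}) vanishes, by (\ref{eq:euler}).

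Now differentiate the first expression in (\ref{eq:grad}), and use stationarity to replace $D_tx_t$. For $s\leq t$,
$$
\frac{\partial^2\Phi}{\partial x_s\partial x_t}=\sum_{k>t}\binom kt\left\{\binom ks-\binom ts\right\}\tau_k-1_{\{s=t\}}D_t.
$$
The coefficient of $\tau_k$ counts ordered pairs of subsets of a $k$-set, of sizes $s$ and $t$, neither containing the other. It equals $\sum_j\binom kjm_{st}(j)$, so the sum is $M_{st}$, by the second expression in (\ref{eq:grad}) and the identity $u_K=\tau_K$. In the same way,
$z\,\partial^2\Phi/\partial z\,\partial x_t=\sum_{k>t}\binom kt(k-t)\tau_k=M_{1t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
(a) The stationarity equations read $x_t=\sum_{k>t}\binom kt\tau_k/D_t$. The right side is $z$ times an entire function of $(z,x)$, so the coefficients of $h$ are determined recursively.

Differentiating along $x=h(z)$ gives $(I-Q)zh'(z)=Q_{\cdot1}$. Both $h'(z)$ and $Q_{\cdot1}$ have positive entries, so $\chi<1$. For all $x\geq0$ we also have
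\begin{equation}\label{eq:bound}
\chi\geq Q_{ss}\geq s(s+1)u_{s+1}/D_s\geq sz(\phi_{s+1}/\psi_s)e^{sx_s}.
\end{equation}
Hence $x=h(\rho_K)$ is finite and stationary, with $\chi(\rho_K,x)\leq1$. If this inequality were strict, $M-D$ would be invertible, and the implicit function theorem would continue $h_1$ analytically through $\rho_K$. This contradicts Pringsheim's theorem, that a series with non-negative coefficients is singular at its radius of convergence.

(b) By Lemma~\ref{lem:growth}, $F$ is the finite limit of the convex functions $n^{-1}\log(Y_n/n!)$, so it is convex and continuous. For $j>s$,
$$
\frac{u_j}{D_s}=\frac{s!\,z^{j-s}}{j!\,\psi_s}\{\phi_j+\psi_j(e^{x_j}-1)\}
\exp\left[\sum_{t=1}^{j-1}\left\{\binom jt-\binom st\right\}x_t\right].
$$
Thus, on $x\geq0$, all entries of $Q$ have non-negative derivatives in $x$, and $\partial Q_{tt}/\partial x_t>0$. It follows that $\partial\chi/\partial x_t>0$ for every $t$. Being a simple eigenvalue, $\chi$ is analytic in $(z,x,\theta)$.

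Next, $x(\theta)=h(\rho_K)$ is continuous. It is locally bounded by (\ref{eq:bound}). If $\theta_i\to\theta$ and $x(\theta_i)\to\tilde x$, then $\tilde x\geq x(\theta)$ by Fatou's lemma. But $\chi=1$ at both $\tilde x$ and $x(\theta)$, so they coincide.

Consider the equations $\nabla_x\Phi=0$ and $\chi=1$ in the unknowns $(\log z,x)$. A null vector $(\zeta,\xi)$ of their Jacobian satisfies $M_{\cdot1}\zeta+(M-D)\xi=0$. By symmetry of $M$,
\begin{equation}\label{eq:null}
\delta^{\rm T}(M-D)=0,\qquad\delta^{\rm T}M_{\cdot1}=D_1\delta_1=1.
\end{equation}
Hence $\zeta=0$, and $\xi$ is a multiple of $\delta$. Since $\delta\cdot\nabla_x\chi>0$, also $\xi=0$. The implicit function theorem and the continuity just proved show that $(\rho_K,x)$ is analytic in $\theta$. Differentiating $\nabla_x\Phi=0$ with respect to a coordinate $\theta_i$ and using (\ref{eq:null}), we find
$$
\partial F/\partial\theta_i=\delta\cdot\nabla_x(\partial\Phi/\partial\theta_i).
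$$
Here $\partial\Phi/\partial\theta_i$ is $a_k$ or $b_s$, which gives (\ref{eq:limits}).

(c) By Lemma~\ref{lem:growth}, the expectation of $\exp(\eta\cdot T)$ is $\exp[n\{F(\theta+\eta)-F(\theta)+o(1)\}]$. As $F$ is differentiable, Chernoff's bound gives exponential concentration of $T/n$ at $\nabla F(\theta)$. The same argument applies to $\kappa_1$ and $\nu_0$, with limit zero because $\rho_K$ does not depend on $\phi_1$ or $\psi_0$.
\end{proof}

For example, with $K=2$ and unit potentials we have uniform random forests. Then $\Phi=z(1-x)e^x+z^2e^{2x}/2$, stationarity is Cayley's equation $x=ze^x$, and $\rho_2=1/e$ and $\alpha_2=\beta_1=1$.

\subsection{Unbounded cliques}

Write $\alpha_k^K$ and $\beta_s^K$ for the limits (\ref{eq:limits}) under truncation at $K$. The next result sharpens the contrast in Theorem~\ref{th:main}: under a sparse law, every size of clique and separator that can occur in a connected graph has positive frequency.

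\begin{corollary}\label{cor:unbounded}
Let the potentials be positive and stable, and let $k\geq2$. There is $\epsilon>0$ such that $\pi_n(\kappa_k<\epsilon n)$ is exponentially small. With the other potentials held fixed, for all but countably many values of $\phi_k$ the limit $\lim_K\alpha_k^K$ exists and $\kappa_k/n$ converges to it in probability. The same statements hold for $\nu_s$, $\psi_s$ and $\beta_s^K$, for each $s\geq1$.
\end{corollary}

\begin{proof}
Regard $F_K=-\log\rho_K$ and $F_\infty=-\log\rho$ as functions of the single coordinate $\log\phi_k$ or $-\log\psi_s$. Since $\kappa_k$ and $\nu_s$ lie between $0$ and $n$, Lemma~\ref{lem:growth} shows that $F_\infty$ is everywhere finite. It is the limit of the convex functions $F_K$, so it is differentiable outside a countable set, and $F_K'\to F_\infty'$ wherever it is differentiable. At those points Chernoff's bound gives the convergence.

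For the lower bound, (\ref{eq:bound}) with $s=1$ gives $\delta_1=1/D_1\geq\phi_2/\psi_1^2$. Also $\rho_K\geq\rho$ and $x_s\geq\rho\phi_{s+1}/\psi_s$. By (\ref{eq:limits}),
$$
\alpha_k^K\geq ka_k\delta_1,\qquad\beta_1^K=x_1,\qquad\beta_s^K\geq sb_s\delta_1\quad(s\geq2).
$$
So $F_K'$ is bounded away from zero on compact sets, uniformly in large $K$. The left derivative of $F_\infty$ is therefore positive, and Chernoff's bound applies with any smaller $\epsilon$.
\end{proof}

\subsection{Attainable distributions and identifiability of parameters}

For the truncation at $K$, the empirical distributions of clique and separator sizes converge to $p=\alpha/\sum_k\alpha_k$ and $q=\beta/\sum_s\beta_s$. These cannot be arbitrary, because $|S_j|<|C_j|$ in any perfect sequence. Apart from boundary cases, there is no other restriction.

\begin{theorem}\label{th:control}
Let $K\geq3$. Probability distributions $p$ on $\{2,\ldots,K\}$ and $q$ on $\{1,\ldots,K-1\}$ are the limiting distributions of clique and separator sizes for some positive potentials truncated at $K$ if and only if all their entries are positive and
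\begin{equation}\label{eq:dom}
\sum_{k>j}p_k>\sum_{s\geq j}q_s\qquad(j=2,\ldots,K-1).
\end{equation}
The potentials $\phi_2,\ldots,\phi_K,\psi_1,\ldots,\psi_{K-1}$ are then unique, up to multiplying every $\phi_k$ and $\psi_k$ by $\lambda_0\lambda_1^k$ for constants $\lambda_0,\lambda_1>0$.
\end{theorem}

Applied to all the potentials, this multiplication changes $W$ by the constant $\lambda_0\lambda_1^n$, and so leaves the law unaltered. The proof follows the usual argument for mean value parameters in an exponential family \citep{bn78}, with $F$ in place of the cumulant function.

\begin{proof}
For $1\leq s<k\leq K$, let $v_{sk}$ be the vector $(\alpha,\beta)$ with $\alpha_k=\beta_s=1/(k-s)$ and all other entries zero. Let $\Pi$ be the convex hull of these vectors, and $\sigma(\theta)=\max_{s<k}\theta\cdot v_{sk}$ its support function. The points of $\Pi$ are the vectors
\begin{equation}\label{eq:target}
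v=(p,q)\Big/\Big(\sum_kkp_k-\sum_ssq_s\Big)
\end{equation}
for which $q$ and $p$ are the margins of a distribution on $\{(s,k):s<k\}$. By the quantile coupling, such a distribution exists exactly when the weak form of (\ref{eq:dom}) holds. The uniform distribution on these pairs has positive margins satisfying (\ref{eq:dom}) strictly. The pairs $(p,q)$ in the theorem therefore correspond exactly to the relative interior of $\Pi$.

We claim that
\begin{equation}\label{eq:support}
\sigma(\theta)-\log(2K)\leq F(\theta)\leq\sigma(\theta)+F(0).
\end{equation}
For a connected graph, $T=\sum_{j\geq2}(|C_j|-|S_j|)v_{|S_j|,|C_j|}+O(1)$. So $\theta\cdot T\leq n\sigma(\theta)+O(1)$, which gives the upper bound. For the lower bound, take the graph whose cliques are intervals of $k$ consecutive integers, successive intervals overlapping in $s$ points. It exists for infinitely many $n$, and has $T=nv_{sk}+O(1)$. Being connected with degrees less than $2K$, it has at most $n(2K)^n$ automorphisms, and so at least $n!/\{n(2K)^n\}$ labelled copies. This proves (\ref{eq:support}).

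Let $\cL$ be the space of vectors $\eta$ for which $\eta\cdot v$ is constant on $\Pi$. Suppose that $F$ is affine on a segment with direction $\eta$. By analyticity it is affine on the whole line, so (\ref{eq:support}) gives $\sigma(\eta)=-\sigma(-\eta)$, that is, $\eta\in\cL$. Thus $F$ is strictly convex in every direction outside $\cL$. Its asymptotic slope in direction $\eta$ is $\sigma(\eta)$, so $\eta\cdot\nabla F(\theta)\leq\sigma(\eta)$, with strict inequality unless $\eta\in\cL$. This says that $\nabla F(\theta)$ lies in the relative interior of $\Pi$.

Conversely, let $v$ be in the relative interior. On each translate of $\cL$ the function $F(\theta)-\theta\cdot v$ is convex and bounded, hence constant. By (\ref{eq:support}) it tends to infinity with the distance of $\theta$ from $\cL$. It therefore attains a minimum, at which $\nabla F=v$, and by strict convexity the minimiser is unique modulo $\cL$.

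Finally, a change in $\theta$ lies in $\cL$ exactly when, for some $\lambda_1$, it multiplies $\phi_k/\psi_s$ by $\lambda_1^{k-s}$ for all $s<k$. These are the multiplications in the statement.
\end{proof}

\section{Some implications for modelling and inference}

\subsection{Modelling}

Theorem~\ref{th:control} turns the choice of a prior into a convex problem. The modeller specifies $K$, $p$ and $q$, forms $v$ as in (\ref{eq:target}), and minimises $F(\theta)-\theta\cdot v$, whose gradient is supplied by (\ref{eq:limits}). No graphs need to be simulated. The theorem also measures what is gained by weakening the structural Markov property. The attainable pairs $(p,q)$ form a set of dimension $2K-4$, whereas the laws of \citet{bd15}, with $\phi_k=\psi_k$, have only $K-2$ effective parameters.

If the potentials may vary with $n$, the bound $K$ and the strict inequalities can be dropped. Let $p$ and $q$ be any distributions on $\{2,3,\ldots\}$ and $\{1,2,\ldots\}$ satisfying the weak form of (\ref{eq:dom}) for all $j$. Condition their quantile coupling on $k\leq K$, and mix it with a small multiple of the uniform distribution on $\{1\leq s<k\leq K\}$. This gives pairs that are covered by Theorem~\ref{th:control} and converge to $(p,q)$. Moving through the corresponding potentials sufficiently slowly attains $(p,q)$ in the limit. So the family can reproduce every pair of limiting size distributions that is possible for connected decomposable graphs with a growing number of cliques.

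Corollary~\ref{cor:poly}, on the other hand, shows that a fixed polynomial penalty is no substitute for a bound on clique size. A clique of size $k$ offers $\binom kt$ places at which a vertex of degree $t$ can be attached, and for large enough $t$ this outweighs any such penalty.

Nor is an unstable law repaired by truncating it at $K_n\to\infty$, however slowly $K_n$ grows. Inequality (\ref{eq:two}) remains valid for large $n$, since its constants involve only potentials of bounded size. Also $Y_m$ is eventually at least its value under any fixed truncation, and $\rho_K\to0$, so again $Y_m^{1/m}/n\to\infty$. This argument does not cover priors whose low-order potentials change with $n$, such as the Erd\H{o}s--R\'enyi prior with edge probability of order $1/n$.

\subsection{Significance for statistical analysis}

For several priors in the literature the collapse is extreme. Suppose that the prior on $\fU_n$ is proportional to a weight $W$, not necessarily exchangeable, and that for constants $y>0$ and $L$,
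\begin{equation}\label{eq:linear}
n^{-Ln}\prod_{S\in\cS}y^{|S|}\leq W(\cG)\leq n^{Ln}\prod_{S\in\cS}y^{|S|}.
\end{equation}
The lower bound is required only when vertex $1$ is adjacent to all other vertices.

The uniform prior satisfies (\ref{eq:linear}) with $y=1$. So does the product graphical model prior of \citet{bc11}, with $\phi_k=a(k-1)!$, $\psi_s=(s-1)!/b$ and $\psi_0=1$, for any fixed $a,b>0$. In the hub model of \citet{gt18}, $\phi_C=e^{-4|C|}$, while $\psi_S=e^{-|S|/2}$ if $S$ contains a hub and $\psi_S=\infty$ otherwise. This satisfies (\ref{eq:linear}) with $y=e^{-7/2}$, for any set of hubs that includes vertex $1$.

Let $X$ be an $N\times n$ data matrix, whose rows are modelled as independent zero-mean Gaussian vectors that are Markov with respect to $\cG$. Give the covariance matrix the hyper inverse Wishart prior of \citet{dl93}, with fixed degrees of freedom $f>0$ and identity scale matrix. The marginal likelihood is $\prod_{C\in\cC}\lambda_C/\prod_{S\in\cS}\lambda_S$, where
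$$
\lambda_A=\exp\{-(f+N+|A|-1)\ell(A)/2\}\prod_{i=0}^{|A|-1}\frac{\Gamma\{(f+N+i)/2\}}{\Gamma\{(f+i)/2\}\,\Gamma(1/2)^N}
$$
and $\ell(A)=\log\det(I+X_AX_A^{\rm T})$, with $X_A$ the columns indexed by $A$.

\begin{theorem}\label{th:post}
Under (\ref{eq:linear}) there is a constant $L'$, depending only on $y$, $L$ and $f$, with the following property. For $n\geq2$, $0\leq N\leq n$, and every $X$ whose columns have squared length at most $N$, the posterior probability that
$$
|\omega-n/2|\leq L'\{(N+1)n\log n\}^{1/2}
$$
is at least $1-e^{-n}$.
\end{theorem}

Thus, for standardised data with $N=o(n/\log n)$, the posterior places about half of the variables in one clique, whatever has been observed. The case $N=0$ describes the prior; for the uniform prior this is the phenomenon found by \citet{brw85}, whose split graphs we use below. The result is informative only for large $n$, and does not conflict with the sparse graph on 200 vertices simulated by \citet{gt18}.

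\begin{proof}
The inequality of arithmetic and geometric means gives $0\leq\ell(A)\leq N\log(1+n)$. For $v\notin S$, the increment
$$
\Delta(v,S)=\ell(S\cup\{v\})-\ell(S)=\log\{1+X_v^{\rm T}(I+X_SX_S^{\rm T})^{-1}X_v\}
$$
is non-negative and decreases as $S$ grows. From the formula for $\lambda_A$, uniformly,
\begin{equation}\label{eq:cond}
\log\lambda_A=O(Nn\log n),\qquad
\log\frac{\lambda_{S\cup\{v\}}}{\lambda_S}=O(N\log n)-\tfrac12(f+N+|S|)\Delta(v,S).
\end{equation}
The marginal likelihood is the product of these ratios over all $v$, with $S$ the set of earlier neighbours of $v$. It is therefore at most $\exp\{O(Nn\log n)\}$.

A graph with $\omega=k$ has a perfect sequence starting with a clique of size $k$, and so has at most $n-k$ separators. There are at most $n^n$ choices for the sequence of residuals, and at most $n^n$ for the indices of earlier cliques containing the separators. The sum of $y^{|S|}$ over the subsets of any clique is at most $(1+y)^k$. So the unnormalised posterior mass of the event $\omega=k$ is at most
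\begin{equation}\label{eq:upper}
(1+y)^{k(n-k)}\exp[O\{(N+1)n\log n\}].
\end{equation}

For a lower bound on the total mass, let $U$ be a uniformly random set of size $m=\lfloor n/2\rfloor$ containing vertex $1$, and make it complete. Join each $v\notin U$ to a set $S_v\subseteq U$ that contains vertex $1$, and contains each other member of $U$ independently with probability $y/(1+y)$. The separators are the sets $S_v$, except that one copy of $U$ is omitted if any occurs. By (\ref{eq:linear}) and Jensen's inequality, the total mass is at least
$$
(1+y)^{(m-1)(n-m)}\exp\{H-O(n\log n)\},
$$
where $H$ is the expected log marginal likelihood of this random graph.

To bound $H$, we use the averaging argument behind the inequality of \citet{han78}. Let $v_1,v_2,\ldots$ be a uniformly random ordering of $V\setminus\{1\}$. The expectations of $\Delta(v_s,\{1,v_1,\ldots,v_{s-1}\})$ are non-increasing in $s$ and sum to at most $N\log(1+n)$, so the $s$th is at most $N\log(1+n)/s$. For $v$ uniform on $V\setminus U$, this expectation is also the conditional expectation of $\Delta(v,S_v)$ given $|S_v|=s$. Since $|S_v|-1$ is binomial, the expectation of $1/|S_v|$ is at most $(1+y)/(my)$. As $N\leq n$, the expectation of $(f+N+|S_v|)\Delta(v,S_v)$ is $O(N\log n)$. The marginal likelihood is $\lambda_U\prod_{v\notin U}\lambda_{S_v\cup\{v\}}/\lambda_{S_v}$, so (\ref{eq:cond}) gives $H\geq-O(Nn\log n)$.

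Dividing (\ref{eq:upper}) by this lower bound, the posterior probability of $\omega=k$ is at most $(1+y)^{-(k-n/2)^2}\exp[O\{(N+1)n\log n\}]$. Summing over $k$ completes the proof.
\end{proof}

\section{A superpolynomial penalty that is too weak}

The two conditions in Corollary~\ref{cor:poly} are close, and one might hope that the necessary one is also sufficient, so that stability could be replaced by superpolynomial growth of $\gamma_k$. The following example shows that it cannot.

\begin{example}
Let $\psi_s=1$ for all $s$, and $\phi_k=\exp(-k^{\log\log k})$ for $k\geq3$. Then $\gamma_k=k^{\log\log k}$ grows faster than every polynomial. Suppose that $\Lambda(z,g)\leq g$, so that $g_t\geq z\phi_{t+1}$ for all $t$. For large $k$ take $t=\lceil(\log\log k)^2\rceil$. Then $\gamma_{t+1}=o(\log k)$, and hence
$$
\binom ktg_t\geq(k/t)^tk^{-o(1)}\geq k^{t/2}.
$$
The logarithm of the $k$th term of $\Lambda_1(z,g)$ is therefore at least $k^{t/2}-k^{\log\log k}-O(k\log k)$, which tends to infinity. So $\Lambda_1(z,g)=\infty$, the potentials are not stable, and the law collapses.
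\end{example}

The example shows why the exact criterion is recursive. The penalty needed on large cliques depends on the weight of the branches that can be attached to them, and that weight depends in turn on the penalty on much smaller cliques.

\end{document}
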